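# Averaged Conditional Quantiles with a Rough Density: Critical Points Govern the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

Let \(\xi(p\mid x)\) be the conditional \(p\)th quantile of \(Y\) given \(X=x\in\mathbb R^d\). We estimate its integral against a known smooth weight with compact support. The centered conditional distribution function, multiplied by the design density, is assumed to be Hölder of order \(\alpha\ge2\) in \(x\). The joint density is only assumed to be bounded above and below around the quantile surface. Suppose that the slope of this surface is at most \(s\) on a set of volume \(O(s^\kappa)\), where \(\kappa\ge0\) is an integer. For sufficiently large class constants, the minimax error is \(n^{-\rho+o(1)}\), where

\[
\rho=\min\Big\{\frac12,\ \frac{4\alpha-2}{4\alpha+d},\ \frac{\alpha\min(\alpha,1+\kappa/2)}{2\alpha+d}\Big\}.
\]

Its exact order is found outside some boundary cases. If \(\alpha>1+d/4\) and \(\kappa>d/\alpha\), a kernel estimator is asymptotically normal at the rate \(n^{-1/2}\), and a version of it obeys a law of the iterated logarithm. If either inequality is reversed, that rate cannot be attained uniformly.

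## 1. INTRODUCTION

Suppose that \(Z_i=(X_i,Y_i)\), \(i\ge1\), are independent copies of a random vector \((X,Y)\) in \(\mathbb R^d\times\mathbb R\) with law \(P\). Write \(g\) for the density of \(X\) and \(F(y\mid x)\) for the conditional distribution function of \(Y\). Fix \(0<p<1\) and put \(\xi(x)=\xi(p\mid x)=\inf\{y:F(y\mid x)\ge p\}\). This paper concerns the parameter

\[
\theta=\int\omega(x)\,\xi(x)\,dx, \tag{1.1}
\]

where \(\omega\) is a known weight. By partial integration, weighted average derivatives of \(\xi\) are also of this form.

Estimation of \(\xi\) at one point was studied by Bhattacharya and Gangopadhyay [2] and Chaudhuri [5]. Xiang [20] inverted a kernel estimate of \(F(\cdot\mid x)\) and smoothed the result over the quantile level, following Parzen [15]. He proved asymptotic normality at the rate \(n^{-m/(2m+1)}\) and a law of the iterated logarithm. His conditions ask for \(m\) derivatives in \(x\), with \(m\) arbitrary, but for only two in \(y\). Thus they do not make \(\xi\) itself \(m\) times differentiable.

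The theory of averages rests on different conditions. Chaudhuri, Doksum, and Samarov [6], Belloni, Chernozhukov, Chetverikov, and Fernández-Val [1], and Lee [13] obtain the rate \(n^{-1/2}\) when \(\xi\) is smooth in \(x\) and the conditional density is smooth in \(y\). Debiased estimators of related quantities are given by Chernozhukov, Newey, and Syrgkanis [7] and, at higher order, by Zhang, Liu, and Zhang [21]. A jump in the density at a fixed value of the response generally destroys both kinds of smoothness. It need not affect the smoothness of \(F(y\mid\cdot)\). We ask what can be done with the latter alone.

The answer depends on the geometry of \(\xi\). Put

\[
\Psi(y,x)=g(x)\{F(y\mid x)-p\}. \tag{1.2}
\]

If \(\xi\) takes values in \((0,1)\), then \(\theta=\iint\omega\,I(\Psi<0)\). Here and below, double integrals run over \(0\le y\le1\) and \(x\in\operatorname{supp}\omega\). For a kernel \(w\) and a bandwidth \(a\), let

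\[
\theta_a(\Psi)=\iint\omega(x)\,W\Big(\frac{\Psi(y,x)}a\Big)\,dy\,dx,\qquad W(t)=\int_t^\infty w(s)\,ds. \tag{1.3}
\]

The integral in \(y\) is a smoothed quantile, written as in the proof of Theorem 2.1 of [20]. The usual bound for the smoothing bias integrates in \(y\) first, and it needs a smooth density. We integrate in \(x\) first. This gives an oscillatory integral with phase \(\Psi(y,\cdot)\), which is small except near critical points. In this way the covariate supplies the regularity that the response lacks. We determine exactly how much it supplies, in terms of the minimax exponent.

Several ideas are taken from earlier work. The gain by averaging is analogous to that in kinetic theory [8], and it is proved by the method of stationary phase [18]. A nonvanishing covariate derivative is also used by Kato and Sasaki [10] for a different quantile parameter. Unbiased estimation of an entire function of a mean appears in Stefanski [17], and the variance formula below is a case of the Poisson expansion in [12]. Truncating a multilinear expansion according to resolution goes back to Kerkyacharian and Picard [11] and Robins, Li, Tchetgen, and van der Vaart [16]. The lower bounds use random signs, as in Bickel and Ritov [3], and priors with matching moments, as in Lepski, Nemirovski, and Spokoiny [14], Cai and Low [4], and Han, Jiao, and Mukherjee [9].

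The assumptions, the estimator, and the theorems are in Section 2. Section 3 contains the proofs.

## 2. MAIN RESULTS

Let \(U=(0,1)^d\) and \(\omega\in C_c^\infty(U)\), \(\omega\not\equiv0\). Fix a real \(\alpha\ge2\), an integer \(\kappa\ge0\), and \(L\ge1\). We assume that, for \(x\in U\) and \(0\le y<y'\le1\),

\[
g(x)\le L,\qquad \Psi(0,x)<0<\Psi(1,x),\qquad L^{-1}\le\frac{\Psi(y',x)-\Psi(y,x)}{y'-y}\le L. \tag{2.1}
\]

So the joint density is bounded above and below on \([0,1]\times U\), but it need not be continuous. We also assume that

\[
\sup_{0\le y\le1}\|\Psi(y,\cdot)\|_{C^\alpha(U)}\le L. \tag{2.2}
\]

This norm bounds the derivatives of order less than \(\alpha\), and the Hölder constants with exponent \(\alpha-\lceil\alpha\rceil+1\) of the highest of them. Throughout, \(\nabla\) and \(\partial^l\) act on \(x\) with \(y\) held fixed. Finally, we assume that

\[
\operatorname{Leb}\{x\in\operatorname{supp}\omega:\ |\nabla\Psi(\xi(x),x)|\le s\}\le Ls^\kappa,\qquad s>0. \tag{2.3}
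\]

For \(\kappa=0\) this is no restriction. Under (2.1) and (2.2), \(\xi\) is Lipschitz and \(|\nabla\Psi(\xi(x),x)|\) is comparable to \(|\nabla\xi(x)|\) almost everywhere.

Let \(\mathcal P\) be the class of laws satisfying (2.1)–(2.3), and let

\[
\mathcal R_n=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\{E(\hat\theta-\theta)^2\}^{1/2},
\]

where the infimum is over all estimators based on \(Z_1,\ldots,Z_n\). Define

\[
\beta=\min\Big(\alpha,1+\frac\kappa2\Big),\qquad \rho_1=\frac12,\qquad \rho_2=\frac{4\alpha-2}{4\alpha+d},\qquad \rho_3=\frac{\alpha\beta}{2\alpha+d},
\]

\[
\rho=\min(\rho_1,\rho_2,\rho_3),\qquad a_n=\frac1{\log n}\Big(\frac{\log n}n\Big)^{\alpha/(2\alpha+d)},\qquad r_n=n^{-1/2}+n^{-\rho_2}+a_n^\beta .
\]

**Theorem 2.1.** *Let \(L\) be sufficiently large, depending on \(\alpha,d,\kappa,p,\omega\). Then \(\mathcal R_n=n^{-\rho+o(1)}\), and \(\mathcal R_n\ge cr_n\) for some \(c>0\) and all large \(n\). If \(\rho_3\ne\min(\rho_1,\rho_2)\) and \((\alpha,\kappa)\ne(2,2)\), then also \(\mathcal R_n\le Cr_n\).*

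*Remark 2.1.* Consider the model \(T(Y)=m(X)+e\). Let \(T\) be increasing and bi-Lipschitz, let \(e\) be independent of \(X\) with a smooth positive density, and let \(m\) and \(g>0\) be smooth on \(\overline U\). After a rescaling of \(Y\), (2.1) and (2.2) hold, although \(\xi=T^{-1}(m+\text{const})\) is in general only Lipschitz. Condition (2.3) becomes a condition on \(\nabla m\). It holds for every \(\kappa\) if \(m\) has no critical point. It holds for \(\kappa=d\) if all critical points are nondegenerate, which is the generic case. More generally, it holds if they form a nondegenerate critical manifold of codimension \(\kappa\).

*Remark 2.2.* For \(\kappa=0\) the minimax rate is \(a_n\). However large \(\alpha\) is, averaging then improves the usual pointwise rate \(n^{-\alpha/(2\alpha+d)}\) by a logarithmic factor only. For \(\alpha=3\) and \(d=6\), the exponent is \(1/4\) when \(\kappa=0\), \(3/8\) when \(\kappa=1\), and \(1/2\) when \(\kappa\ge2\). The remaining terms also occur. For \(\kappa=d\), the exponent is \(\rho_2=7/16\) when \((\alpha,d)=(4,16)\), and it is \(\alpha^2/(2\alpha+d)=1/3\) when \((\alpha,d)=(2,8)\).

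We now construct the estimator. Let \(K\in C_c^\infty(\mathbb R^d)\) have integral one and vanishing moments of orders \(1,\ldots,\lceil\alpha\rceil\), and put \(K_h=h^{-d}K(\cdot/h)\). Let \(w\) be real and even, with a smooth Fourier transform that is supported in \([-1,1]\) and equals one near zero. All bandwidths in the construction are integer powers of 2. The functions

\[
\Psi_h(y,x)=E\big[K_h(x-X)\{I(Y\le y)-p\}\big],\qquad u_h=\Psi_{h/2}-\Psi_h
\]

are linear in \(P\). For a small constant \(\eta>0\) choose, to within a factor 2,

\[
h_0=\Big(\frac{\log n}n\Big)^{1/(2\alpha+d)},\qquad h_\infty=\frac1n,\qquad
a=\begin{cases}h_0^\alpha/(\eta\log n),&\rho_3=\rho,\\ h_0^\alpha n^\eta,&\rho_3>\rho.\end{cases} \tag{2.4}
\]

Put \(\mathcal H=\{h_0,h_0/2,\ldots,2h_\infty\}\), \(\psi=\Psi_{h_0}\), and \(R=\Psi_{h_\infty}-\psi=\sum_{h\in\mathcal H}u_h\). For \(\mathbf h=(h_1,\ldots,h_k)\in\mathcal H^k\), let \(h_*=\min_i h_i\) and

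\[
R_{\mathbf h}=\Psi_{h_\infty}-\Psi_{h_*/2}+\frac{u_{h_*}}{1+\#\{i:h_i=h_*\}}.
\]

Let \(V(t)=W(t)-W(t/2)\). Write \(V_b=V\) for \(b<1\) and \(V_1=W\), so that \(W(t/a)=\sum_{a\le b\le1}V_b(t/b)\). The terms in the expansion of \(\theta_a(\psi+R)\) are

\[
T_0=\iint\omega\,W(\psi/a),\qquad T_1=\frac1a\iint\omega\,W'(\psi/a)\,R,
\]

\[
T_{b,\mathbf h}=\frac1{b^{k+1}}\iint\omega\,V_b^{(k+1)}(\psi/b)\,u_{h_1}\cdots u_{h_k}R_{\mathbf h}. \tag{2.5}
\]

Each term has an unbiased estimator under Poisson sampling. Let \(N\) be an independent Poisson variable with mean \(\bar n=n-n^{2/3}\), and write \(P\phi=E\phi(Z_1)\). For bounded complex functions \(\phi_0,\ldots,\phi_l\), the statistic

\[
\bar n^{-l}\sum_{\substack{i_1,\ldots,i_l\le N\\ \text{distinct}}}\phi_1(Z_{i_1})\cdots\phi_l(Z_{i_l})\prod_{\substack{i\le N\\ i\ne i_1,\ldots,i_l}}\Big(1+\frac{\phi_0(Z_i)}{\bar n}\Big) \tag{2.6}
\]

has mean \(e^{P\phi_0}P\phi_1\cdots P\phi_l\). The derivatives of \(W\) and \(V\) are Fourier integrals over \([-1,1]\), and \(W(t)=\frac12-t\int_0^1w(st)\,ds\). Hence each term \(T\) above is an integral of such means against a finite measure. Let \(\tilde T\) be the corresponding integral of (2.6).

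It remains to decide which terms to estimate. Put

\[
\lambda=\frac{\alpha(\beta-1)}{\alpha-1},\qquad M(b,h)=h^\alpha\min(1,b/h)^\lambda,\qquad \sigma(h)=(nh^d)^{-1/2},
\]

\[
B=M(b,h_*)\prod_{i=1}^k\frac{h_i^\alpha}b,\qquad \Sigma=n^{-1/2}\prod_{i=1}^k\frac{h_i^\alpha+\sqrt k\,\sigma(h_i)}b . \tag{2.7}
\]

Note that \(0\le\lambda\le\min(\alpha,\kappa)\), so \(M\) is nondecreasing in \(h\). The numbers \(B\) and \(\Sigma\) measure the size of \(T_{b,\mathbf h}\) and the noise in its estimator. With \(k_n=\lceil\log n\rceil\), define

\[
\tilde\theta=\tilde T_0+\tilde T_1+\sum_{k=1}^{k_n}\frac1{k!}\sum_{a\le b\le1}\ \sum_{\mathbf h\in\mathcal H^k}I(\Sigma\le B)\,\tilde T_{b,\mathbf h},
\]

\[
\hat\theta_n=E\big[\tilde\theta\,I(N\le n)\mid Z_1,\ldots,Z_n\big]. \tag{2.8}
\]

The last expectation only averages over \(N\). This estimator gives the upper bounds in Theorem 2.1. The next result describes it in the regular case.

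**Theorem 2.2.** *Assume (2.1)–(2.3) with \(\alpha\ge2\), \(\alpha>1+d/4\), and \(\kappa>d/\alpha\), and let \(\eta\) be sufficiently small. Then \(f_0(x)=(\partial/\partial y)\Psi(\xi(x),x)\) exists for almost every \(x\in\operatorname{supp}\omega\), and*

\[
\sqrt n(\hat\theta_n-\theta)\to N(0,\sigma_0^2)\ \text{ in distribution},\qquad \sigma_0^2=p(1-p)\int\frac{\omega^2g}{f_0^2}\,dx .
\]

*Let \(n_l=\lfloor e^{\sqrt l}\rfloor\), and put \(\theta_n^*=\hat\theta_{n_l}\) for \(n_l\le n<n_{l+1}\). Then, for either choice of sign,*

\[
\limsup_{n\to\infty}\ \pm\Big(\frac n{2\log\log n}\Big)^{1/2}(\theta_n^*-\theta)=\sigma_0\quad\text{a.s.}
\]

*Remark 2.3.* The variance \(\sigma_0^2\) is the familiar one for a smooth density. If \(\alpha<1+d/4\) or \(\kappa<d/\alpha\), then \(\rho<1/2\), so neither condition can be reversed. In the generic case \(\kappa=d\), only the condition \(\alpha>1+d/4\) remains. Since the classes are nested in \(\kappa\), the estimator may always be tuned for the smallest integer exceeding \(d/\alpha\).

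*Remark 2.4.* The tuning uses \(\alpha\), \(\kappa\) and, through \(\eta\), the constant \(L\). We do not treat adaptation to these quantities. In the cases excluded from the last assertion of Theorem 2.1, the exponent is determined but the exact order is not claimed.

## 3. PROOFS OF THE THEOREMS

Throughout, \(n\) is large. Unless stated otherwise, \(C\) and \(c\) are positive constants that do not depend on \(n\), \(k\), \(\eta\), or \(P\in\mathcal P\). We put \(\Lambda=h_0^\alpha/a\).

By (2.2) and Taylor's formula, for small \(h\) and \(x\) near \(\operatorname{supp}\omega\),

\[
\begin{gathered}
|\Psi_h-\Psi|\le Ch^\alpha,\qquad |\nabla\Psi_h-\nabla\Psi|\le Ch^{\alpha/2},\\
|\partial^lu_h|\le C_lh^{\alpha-|l|}\quad(|l|\ge0),\qquad |\partial^l\Psi_h|\le C_lh^{2-|l|}\quad(|l|\ge2).
\end{gathered} \tag{3.1}
\]

The function \(\Psi(y,\cdot)-\Psi(y',\cdot)\) is bounded by \(L|y-y'|\) and has a Lipschitz gradient. A difference quotient with step of order \(|y-y'|^{1/2}\) therefore gives

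\[
|\nabla\Psi(y,x)-\nabla\Psi(y',x)|\le C|y-y'|^{1/2}. \tag{3.2}
\]

The Fourier transform of \(V\) is smooth, is supported in \([-1,1]\), and vanishes near zero. So \(V\) has rapidly decreasing antiderivatives \(V^{(-1)},V^{(-2)},\ldots\), and

\[
|V^{(l)}(t)|\le C^{|l|+1}(1+|t|)^{-\kappa-2},\qquad l\ge-\kappa-1. \tag{3.3}
\]

The same bound holds for \(W^{(l)}\), \(l\ge1\). Finally, (2.1) and (3.1) give

\[
1+\frac{|y-\xi(x)|}b\le C\Big(1+\frac{H^\alpha}b\Big)\Big(1+\frac{|\Psi_H(y,x)|}b\Big). \tag{3.4}
\]

We begin with four lemmas. The first is the only one whose proof uses (2.3) directly.

**Lemma 3.1.** *Let \(b\le1\), let \(h\le H\) be small, and put \(\Lambda_1=1+H^\alpha/b\) and \(s(b,h)=\min(1,b^{1/2}+b/h)\). Suppose that \(|\partial^ju(y,x)|\le Ah^{-|j|}\) for \(|j|\le\kappa+1\). Then, for \(l\ge0\),*

\[
\Big|\iint\omega\,V^{(l)}(\Psi_H/b)\,u\Big|\le C^{l+1}\Lambda_1^C\,A\,b\,s(b,h)^\kappa. \tag{3.5}
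\]

*Moreover, summing over dyadic \(h'\),*

\[
\sum_{h'\le h}h'^\alpha s(b,h')^\kappa\le C\Lambda_1M(b,h), \tag{3.6}
\]

*with an additional factor \(1+\log(1/b)\) when \(\alpha=\kappa=2\).*

*Proof.* Let \(s\ge b^{1/2}\) and \(y=\xi(x)+bt\). If \(|\nabla\Psi_H(y,x)|\le2s\), then (3.1) and (3.2) give \(|\nabla\Psi(\xi(x),x)|\le C\Lambda_1s(1+|t|)\). We use (3.4), then (2.3) for each \(t\), and then integrate in \(t\). This yields

\[
\iint(1+|\Psi_H|/b)^{-\kappa-2}\,I(|\nabla\Psi_H|\le2s)\le C\Lambda_1^C\,b\,s^\kappa. \tag{3.7}
\]

Put \(s_0=b^{1/2}+b/h\). If \(s_0\ge1\), (3.5) follows directly from (3.3) and (3.4). Otherwise take a smooth dyadic partition of unity in the variable \(\nabla\Psi_H\). Its first piece is supported in \(|\nabla\Psi_H|\le2s_0\) and is handled by (3.7). The other pieces are supported in \(s/2\le|\nabla\Psi_H|\le2s\), for \(s=2s_0,4s_0,\ldots\).

Fix such an \(s\) and put \(\ell=\min(s,h)\). By (3.1), \(|\partial^j\nabla\Psi_H|\le C_js\ell^{-|j|}\) for \(|j|\ge1\). Hence, on this piece, the cutoff, the field \(s\nabla\Psi_H/|\nabla\Psi_H|^2\), and \(\omega u/A\) all have derivatives of order \(j\) bounded by \(C\ell^{-j}\), for \(j\le\kappa+1\). For each fixed \(y\), integrate by parts \(\kappa+1\) times in \(x\), using

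\[
V^{(l)}(\Psi_H/b)=b\,\frac{\nabla\Psi_H}{|\nabla\Psi_H|^2}\cdot\nabla\big[V^{(l-1)}(\Psi_H/b)\big].
\]

Each step gains a factor \(Cb/(s\ell)\le Cs_0/s\). By (3.3) and (3.7), the piece contributes at most \(C^{l+1}\Lambda_1^CAb\,s^\kappa(s_0/s)^{\kappa+1}\). Summing over \(s\) proves (3.5).

The bound (3.6) is immediate if \(h\le b\). If \(h>b\), its left side is at most a constant times

\[
h^\alpha b^{\kappa/2}+b^\alpha+\sum_{b<h'\le h}h'^\alpha(b/h')^\kappa .
\]

Since \(h^\alpha\le\Lambda_1b\), we have \(b^{\kappa/2}\le b^{\beta-1}=b^{\lambda(1-1/\alpha)}\le\Lambda_1(b/h)^\lambda\). Also \(b^\alpha\le M(b,h)\). If \(\lambda<\alpha\), we replace \(\kappa\) by \(\lambda\) in the sum and obtain a geometric series of order \(M(b,h)\). If \(\lambda=\alpha<\kappa\), the sum is \(O(b^\alpha)\). The only other case is \(\lambda=\alpha=\kappa\). It forces \(\alpha=2\), and then the sum is \(O(b^2\log(1/b))\). ∎

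**Lemma 3.2.** *We have*

\[
|\theta_a(\Psi)-\theta|\le Ca^\beta,\qquad |T_{b,\mathbf h}|\le C^k(1+\Lambda)^CB,
\]

*with an additional factor \(\log n\) in both bounds when \(\alpha=\kappa=2\). For small \(\eta\),*

\[
\theta_a(\Psi)=T_0+T_1+\sum_{k=1}^{k_n}\frac1{k!}\sum_{a\le b\le1}\ \sum_{\mathbf h\in\mathcal H^k}T_{b,\mathbf h}+O(n^{-1}). \tag{3.8}
\]

*Proof.* The factor \(R_{\mathbf h}\) is a combination of the \(u_h\), \(h\le h_*\), with coefficients in \([0,1]\). For \(b<1\), apply (3.5) with \(H=h_0\) to \(u=u_{h_1}\cdots u_{h_k}u_h\), for which \(A=C^kh^\alpha\prod_i h_i^\alpha\). Summing over \(h\) by (3.6) bounds \(T_{b,\mathbf h}\). For \(b=1\) the bound follows from (3.1).

By dominated convergence, \(\theta-\theta_a(\Psi)=\sum_{b<a}\iint\omega V(\Psi/b)\). For each \(b\), choose a dyadic \(H\) with \(H^\alpha\asymp b\), and expand the entire function \(V\):

\[
V(\Psi/b)=\sum_{l\ge0}\frac1{l!\,b^l}V^{(l)}(\Psi_H/b)\Big(\sum_{h\le H}u_h\Big)^l .
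\]

By (3.5), the term \(l=0\) contributes \(O(b\,s(b,H)^\kappa)=O(b^\beta)\). For \(l\ge1\), multiply out the power and apply (3.5) with the smallest bandwidth in each product. The other \(l-1\) factors, each divided by \(b\), have sums bounded by \(C^{l-1}\). By (3.6), the contribution is at most \(C^lM(b,H)/l!\), and \(M(b,H)\asymp b^\beta\). Summation over \(l\) and \(b\) gives the first bound.

For (3.8), note first that \(|\theta_a(\Psi)-\theta_a(\psi+R)|\le Ch_\infty^\alpha/a=O(n^{-1})\). Expand \(W((\psi+R)/a)\) in powers of \(R\) up to order \(k_n+1\). The derivatives of \(W\) are bounded uniformly in their order, so the remainder is at most \((C\Lambda)^{k_n+2}/(k_n+2)!\). This is \(O(n^{-1})\) for small \(\eta\).

Finally, expand \(R^{k+1}\) as a sum of products of the \(u_h\), and share each product equally among the positions that carry its smallest bandwidth. By symmetry,

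\[
\frac{R^{k+1}}{(k+1)!}=\frac1{k!}\sum_{\mathbf h\in\mathcal H^k}u_{h_1}\cdots u_{h_k}R_{\mathbf h}.
\]

Together with \(W(t/a)=\sum_bV_b(t/b)\), this gives (3.8). ∎

The terms in (2.5) are defined for any finite signed measure in place of \(P\). For such a functional \(T\), let \(D^qT(z_1,\ldots,z_q)\) be the mixed derivative of \(T(P+\sum_i t_i\delta_{z_i})\) with respect to \(t_1,\ldots,t_q\) at zero.

**Lemma 3.3.** *For the functionals \(T\) above,*

\[
\operatorname{Var}\tilde T=\sum_{q\ge1}\frac{\|D^qT\|^2_{L^2(P^q)}}{q!\,\bar n^q}. \tag{3.9}
\]

*With \(\mathcal K=(1+\Lambda)^C\exp(C\Lambda^2/\log n)\), the standard deviations satisfy*

\[
\operatorname{sd}\tilde T_0+\operatorname{sd}\tilde T_1\le C\mathcal Kn^{-1/2},\qquad \operatorname{sd}\tilde T_{b,\mathbf h}\le C^k\mathcal K\,\Sigma .
\]

*If \(\Lambda\le1\), the terms with \(q\ge2\) in (3.9) for \(T_0+T_1\) add up to at most \(C\Lambda^2/n\).*

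*Proof.* Put \(\mathcal E(\phi)=\prod_{i\le N}(1+\phi(Z_i)/\bar n)\). Then \(E\mathcal E(\phi)=e^{P\phi}\) and

\[
E\,\mathcal E(\phi)\overline{\mathcal E(\phi')}=e^{P\phi+P\bar\phi'}\sum_{q\ge0}\frac{\{P(\phi\bar\phi')\}^q}{q!\,\bar n^q}.
\]

This is the covariance form of (3.9) for the functionals \(e^{P\phi}\). The statistic (2.6) is a mixed derivative of \(\mathcal E(\phi_0+\sum_i t_i\phi_i)\) at \(t=0\). Differentiation and integration therefore give unbiasedness and (3.9). The interchanges are justified because the functions \(\phi\) are uniformly bounded for fixed \(n\), and \(N\) has all exponential moments.

Now consider \(T_{b,\mathbf h}\), which has \(k+1\) linear factors. By Leibniz's rule, \(D^qT_{b,\mathbf h}\) is a sum of pieces. In each piece a set \(\mathcal A\) of the linear factors is differentiated, and the other \(q_0=q-|\mathcal A|\) derivatives fall on \(\psi\). For a given \(\mathcal A\) there are \(q!/q_0!\) ways to assign the points \(z_1,\ldots,z_q\).

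In a piece, each point \(z_j=(x_j,y_j)\) contributes a factor \(K^{(j)}(x-x_j)\{I(y_j\le y)-p\}\). Here \(K^{(j)}\) is the kernel of \(\psi\), of some \(u_{h_i}\), or of \(R_{\mathbf h}\). All these kernels have bounded \(L^1\) norms. Those of \(\psi\) and \(u_{h_i}\) have squared \(L^2\) norms at most \(Ch_0^{-d}\) and \(Ch_i^{-d}\), respectively. An undifferentiated factor is bounded by \(Ch_i^\alpha\), or by \(Ch_*^\alpha\) in the case of \(R_{\mathbf h}\). Also, by (3.3) and (3.4),

\[
\int_0^1|V_b^{(k+1+q_0)}(\psi/b)|\,dy\le C^{k+q+1}(1+\Lambda)^2\,b .
\]

Single out one of the \(q\) points, and call it \(z_1\). We take the point on \(R_{\mathbf h}\) if there is one, otherwise a point on some \(u_{h_i}\) if there is one, and otherwise a point on \(\psi\). By the Cauchy–Schwarz inequality,

\[
\Big(\int|\omega|\prod_j|K^{(j)}(x-x_j)|\,dx\Big)^2\le C\int|\omega|\,|K^{(1)}(x-x_1)|\prod_{j>1}K^{(j)}(x-x_j)^2\,dx .
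\]

We integrate with respect to \(P^q\) and use \(g\le L\). The norm of the piece, divided by \(\bar n^{q/2}\), is then at most

\[
C^{k+q+1}(1+\Lambda)^2\,n^{-1/2}\prod_{\text{undifferentiated}}\frac{h^\alpha}b\ \prod_{j>1}\frac{\sigma(h^{(j)})}b. \tag{3.10}
\]

Here \(h\) is the bandwidth of the undifferentiated factor, and \(h^{(j)}\) is that of \(K^{(j)}\). If \(z_1\) falls on \(u_{h_i}\), then \(R_{\mathbf h}\) is undifferentiated, and its factor \(h_*^\alpha/b\le h_i^\alpha/b\) takes the place of the missing \(i\)th factor. If \(z_1\) falls on \(\psi\), we use \(h_*^\alpha/b\le\Lambda\). In every case, \(\psi\) contributes \(q_0\) or \(q_0-1\) factors \(\sigma(h_0)/b\le C\Lambda/\sqrt{\log n}\).

There are \(2^{k+1}\) sets \(\mathcal A\), and

\[
\frac1{q!}\Big(\frac{q!}{q_0!}\Big)^2\le\frac{2^q|\mathcal A|!}{q_0!}\le\frac{2^q(k+1)^{|\mathcal A|}}{q_0!}.
\]

Insert (3.10) in (3.9). The sum over \(q_0\) is at most \(C\exp(C\Lambda^2/\log n)\), and the sum over \(\mathcal A\) is at most \(C^k\Sigma^2\), apart from a power of \(1+\Lambda\).

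The same argument applies to \(T_1\), with \(k=0\), \(b=a\), and \(h_*=h_0\). It also applies to \(T_0\), which has no linear factor. For these two functionals, each piece with \(q\ge2\) has at least one factor \(\sigma(h_0)/a\le C\Lambda\) in (3.10). This proves the last assertion. ∎

**Lemma 3.4.** *For a fixed constant \(C_0\), let*

\[
E_n=\sum_{k=1}^{k_n}\frac{C_0^k}{k!}\sum_{a\le b\le1}\ \sum_{\mathbf h\in\mathcal H^k}\min(B,\Sigma).
\]

*The following bounds hold for small \(\eta\) and large \(n\).*

(i) *In all cases, \(E_n\le n^{-\rho+C\eta}\).*

(ii) *If \(\rho_1\) or \(\rho_3\) is the unique minimum of \(\rho_1,\rho_2,\rho_3\), then \(E_n\le n^{-\rho-c}\).*

(iii) *If \(\rho=\rho_2<\rho_3\), then \(E_n\le Cn^{-\rho}\).*

*Proof.* First let \(k\ge\alpha\), and put \(z=\prod_i(h_i/h_0)\). We have \(M(b,h_*)\le h_0^\alpha(b/h_0)^\lambda\). Since \(k\ge\lambda\), the resulting bound for \(B\) is largest at \(b=a\). Since \(k\le k_n\), we also have \(h_i^\alpha+\sqrt k\sigma(h_i)\le Ch_0^\alpha(h_i/h_0)^{-d/2}\). Thus

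\[
B\le(1+\Lambda)\,a^\beta\Lambda^kz^\alpha,\qquad \Sigma\le n^{-1/2}(C\Lambda)^kz^{-d/2}.
\]

With \(t=(d+2)/(d+2\alpha)\in(0,1)\), it follows that

\[
\min(B,\Sigma)\le B^t\Sigma^{1-t}\le(1+\Lambda)\,a^{\beta t}n^{-(1-t)/2}(C\Lambda)^kz .
\]

Now \(\sum_{\mathbf h}z\le2^k\), there are \(O(\log n)\) values of \(b\), and \(e^{C\Lambda}\le n^{C\eta}\). So these terms contribute at most \(n^{-t\rho_3-(1-t)/2+C\eta}\). We have \(t\rho_3+(1-t)/2\ge\rho\), with equality only if \(\rho=\rho_1=\rho_3\).

Next let \(1\le k<\alpha\). The number of terms is at most a power of \(\log n\). Let \(h\) be the geometric mean of \(h_1,\ldots,h_k\). Up to powers of \(\log n\), the quantities \(B\) and \(\Sigma\) are bounded by

\[
B'=(h^\alpha/b)^kM(b,h),\qquad \Sigma'=n^{-(k+1)/2}h^{-kd/2}b^{-k}.
\]

At the cost of another such power, we may assume \(h^\alpha\le b\le1\). In the coordinates \((\log h,\log b)\), this region consists of two cones, bounded by the rays \(b=1\), \(b=h\), and \(b=h^\alpha\). On each cone \(\log B'\) is linear and \(\log\Sigma'\) is affine. On the three rays, \(B'\) equals \(h^{\alpha(k+1)}\), \(h^{k(\alpha-1)+\alpha}\), and \(h^{\alpha\beta}\), respectively.

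Put \(r=n^{-\rho}\) and \(\nu=1/\rho\). The set where \(B'\ge r\) is a union of two triangles. The maximum of \(\Sigma'\) on it is attained at one of the three vertices other than the origin. At these vertices \(\Sigma'^2=r^e\), where \(e=(k+1)\nu-k\gamma\) and \(\gamma\) takes the values

\[
\gamma_1=\frac d{\alpha(k+1)},\qquad \gamma_2=\frac{d+2}{k(\alpha-1)+\alpha},\qquad \gamma_3=\frac1{\rho_3}.
\]

For \(\gamma_3\) we get \(e\ge\nu\ge2\), and \(e=2\) only if \(\rho=\rho_1=\rho_3\). For \(\gamma_2\), the inequality \(\nu\ge1/\rho_2\) says that \(d+2\le(4\alpha-2)(\nu-1)\). Moreover,

\[
(k+1)\{k(\alpha-1)+\alpha\}-k(4\alpha-2)=(k-1)\{(k-1)\alpha-k\}\ge0,
\]

because \(\alpha\ge2\). Hence \(k\gamma_2\le(k+1)(\nu-1)\) and \(e\ge k+1\). Here \(e=2\) only if \(k=1\) and \(\rho=\rho_2\). Finally, \(\gamma_1<\gamma_2\).

Therefore \(\min(B',\Sigma')\le r\) throughout the region. If \(e>2\) at all three vertices, continuity allows \(r\) to be replaced by \(r^{1+c}\). This proves (i) and (ii). It also proves (iii), apart from the terms with \(k=1\).

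For those terms, assume \(\rho=\rho_2<\rho_3\). Then \(\rho_2\le1/2\) and

\[
\alpha\beta>\rho_2(2\alpha+d)=4\alpha-2-2\alpha\rho_2\ge3\alpha-2,
\]

so \(\lambda>2\). We have \(\Sigma=\Sigma'+n^{-1/2}h^\alpha/b\), and the second summands add up to \(O(\Lambda n^{-1/2})\). Writing \(b=jh\) with \(j\) dyadic, we find

\[
\sum_h\min(B,\Sigma')=\frac1j\sum_h\min\big\{h^{2\alpha-1}\min(1,j)^\lambda,\ n^{-1}h^{-d/2-1}\big\}\le\frac{Cn^{-\rho_2}}j\min(1,j)^{\lambda(1-\rho_2)}.
\]

Since \(\lambda(1-\rho_2)>1\), this is summable over all dyadic \(j\). ∎

**Proof of Theorem 2.1.** *Upper bound.* In (3.8), an omitted term contributes its size and a retained term contributes its standard deviation. By Lemmas 3.2 and 3.3,

\[
\|\tilde\theta-\theta\|_2\le C\{a^\beta+n^{-1}+\mathcal K(n^{-1/2}+E_n)\}, \tag{3.11}
\]

with an additional factor \(\log n\) when \(\alpha=\kappa=2\). By Jensen's inequality, \(\|\hat\theta_n-\theta\|_2\le\|\tilde\theta-\theta\|_2+C\Pr(N>n)^{1/2}\). The last term is smaller than every power of \(n\).

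If \(\rho_3>\rho\), then \(\mathcal K\le C\) and \(a^\beta=o(n^{-\rho})\) for small \(\eta\). Parts (ii) and (iii) of Lemma 3.4 bound (3.11) by \(Cn^{-\rho}\).

If \(\rho_3=\rho\), then \(\mathcal K\le n^{C\eta}\), and \(a\asymp a_n\) for fixed \(\eta\). When \(\rho_3<\min(\rho_1,\rho_2)\), part (ii) shows that all terms after the first in (3.11) are \(o(a_n^\beta)\) for small \(\eta\). In the remaining case, part (i) gives the bound \(n^{-\rho+C\eta}\) with \(\eta\) arbitrarily small. This proves all the upper bounds.

*A family for the lower bound.* Let \(c_1=\min(p,1-p)/4\), and take \(\Gamma\in C_c^\infty(0,1)\) equal to one on \([p-2c_1,p+2c_1]\). For small \(b>0\), choose a multiple \(\bar c\) of \(\pi b\) in \([c_1,2c_1]\). Put

\[
G(u)=p+u+\tfrac b2\sin(u/b)\,I(|u|\le\bar c).
\]

This function is continuous, with slope in \([1/2,3/2]\). Let \(X\) be uniform on \(U\). For a function \(v\) whose supremum norm is below a small constant, define

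\[
F(y\mid x)=p+G^{-1}(y)-\Gamma(y)v(x),\qquad 0\le y\le1.
\]

The conditional density lies in \([1/2,3]\). Also \(\xi=G(v)\) and \(\nabla\Psi(\xi(x),x)=-\nabla v(x)\). For large \(L\), this law belongs to \(\mathcal P\) as soon as \(v\) has bounded \(C^\alpha\) norm and \(\operatorname{Leb}\{|\nabla v|\le s\}\le Cs^\kappa\). Its parameter is

\[
\theta(v)=\int\omega\,(p+v)+\frac b2\int\omega\sin(v/b). \tag{3.12}
\]

We use the method of two fuzzy hypotheses [19, Section 2.7.4]. Suppose that two priors give mixtures at total variation distance at most \(1/2\). Suppose also that, with probability tending to one, \(\theta\) lies below some number under one prior and exceeds it by \(\delta\) under the other. Then \(\mathcal R_n\ge c\delta\). It suffices to check the distance for a Poisson sample of mean size \(2n\), since such a sample has at least \(n\) points with probability tending to one.

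Changing the sign of \(\omega\) if necessary, choose \(x_0\) with \(\omega(x_0)>0\). Let \(Q\subset U\) be a cube centered at \(x_0\) on which \(|\omega/\omega(x_0)-1|\le1/10\). Below, \(c_2\) is a small fixed constant, \(c_0\) is a still smaller one, and \(x^1\) is the first coordinate of \(x\). We consider \(v=v_0+\Delta\), where

\[
\Delta(x)=\epsilon\sum_{j=1}^JS_j\,\varphi\Big(\frac{x-x_j}h\Big),\qquad \epsilon=c_0h^\alpha .
\]

Here \(\varphi\in C_c^\infty((-\frac12,\frac12)^d)\), the \(x_j\) are centers of disjoint cubes of side \(h\) in \(Q\), and the \(S_j\in[-1,1]\) are independent.

Poisson observations in different cubes are independent. Let \(\ell_j(s)\) be the likelihood ratio in the \(j\)th cube for \(S_j=s\), relative to \(v_0\). The density changes by \(-\Gamma'(y)\Delta(x)\), which integrates to zero in \(y\). Hence, under \(v_0\),

\[
E\,\ell_j(s)\ell_j(s')=\exp(\mu_jss'),\qquad 0\le\mu_j\le Cn\epsilon^2h^d. \tag{3.13}
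\]

*The term \(n^{-1/2}\).* Replace \(G(u)\) by \(p+u\), and compare \(v=c_2x^1\) with \(v=c_2x^1+c_0n^{-1/2}\omega\). The Kullback–Leibler divergence between the samples is \(O(c_0^2)\), and the parameters differ by \(c_0n^{-1/2}\int\omega^2\).

*The term \(n^{-\rho_2}\).* We may assume \(\rho_2<1/2\), that is, \(d>4\alpha-4\). Take

\[
h=n^{-2/(4\alpha+d)},\qquad v_0=c_2x^1,\qquad b=c_2h/(2\pi).
\]

Use all cubes in \(Q\) with centers in \(h\mathbb Z^d\). Let \(\varphi\ne0\) be supported where \(\sin(2\pi x^1)\ge1/2\), and let the \(S_j\) be symmetric random signs. The gradient of \(v\) stays bounded away from zero, so all these laws lie in \(\mathcal P\).

By (3.13), the chi-square divergence of the mixture from the law at \(v_0\) is \(\prod_j\cosh\mu_j-1\le e^{Cc_0^4}-1\). On the other hand, by (3.12),

\[
\theta(v)-\theta(v_0)=\int\omega\Big\{1+\frac12\cos\frac{v_0}b\Big\}\Delta-\frac1{4b}\int\omega\sin\Big(\frac{v_0}b\Big)\Delta^2+O(\epsilon^3/b^2).
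\]

The second term is nonrandom and is at most \(-c\epsilon^2/h\). The third is \(o(\epsilon^2/h)\). The first has mean zero and standard deviation \(O(\epsilon h^{d/2})\), which is \(o(\epsilon^2/h)\) because \(d/2+1>\alpha\). Since \(\epsilon^2/h\asymp n^{-\rho_2}\), the bound follows.

*The term \(a_n^\beta\).* We may assume \(\rho_3<1/2\), since otherwise \(a_n^\beta\le n^{-1/2}\). Take

\[
h=(\log n/n)^{1/(2\alpha+d)},\qquad b=\epsilon/(\pi k_n)\asymp a_n .
\]

Let \(\varphi\) be a product of one-dimensional cutoffs with values in \([0,1]\). We require that \(\varphi=1\) on \([-\frac14,\frac14]^d\) and on at least three quarters of the unit cube.

Under the first prior, \(k_nS_j\) is binomial\((k_n,1/2)\) conditioned to be even. Under the second it is conditioned to be odd. A difference of order \(k_n\) annihilates polynomials of lower degree, so the two priors have the same moments below order \(k_n\). By (3.13), the squared \(L^2\) distance between the mixed likelihood ratios in one cube is at most

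\[
\sum_{q\ge k_n}\frac{(Cc_0^2\log n)^q}{q!}\le n^{-3}
\]

for small \(c_0\). Since \(J\le n\), the total variation distance between the two mixtures tends to zero.

We shall choose \(v_0\) and the cubes so that, uniformly in the \(S_j\),

\[
\theta(v)=\int\omega\,(p+v_0)+\int\omega\Delta+c_3b^\beta\int_\Pi\omega\cos(\Delta/b)+o(b^\beta). \tag{3.14}
\]

Here \(c_3>0\), and \(\Pi\) is either \(U\) or a coordinate plane through \(x_0\). The cubes will be centered on \(\Pi\) and will tile \(\Pi\cap Q\) up to its boundary.

This will finish the proof. Where \(\varphi=1\), \(\cos(\Delta/b)\) equals \(1\) under the first prior and \(-1\) under the second. Hence the third term of (3.14) is always larger under the first prior, by at least \(cb^\beta\). The second term has the same mean under both priors. Its standard deviation is \(O(\epsilon h^{d/2})=O((\log n/n)^{1/2})\), which is \(o(b^\beta)\).

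Suppose first that \(\beta=\alpha\). Let \(\Pi=U\) and

\[
v_0=c_2x^1+b^\alpha\cos\vartheta,\qquad \vartheta=c_2x^1/b .
\]

The \(C^\alpha\) norm of \(v\) is bounded, and its gradient is bounded away from zero. Moreover,

\[
\sin\frac vb=\sin\Big(\vartheta+\frac\Delta b\Big)+\frac{b^{\alpha-1}}2\Big\{\cos\frac\Delta b+\cos\Big(2\vartheta+\frac\Delta b\Big)\Big\}+O(b^{2\alpha-2}).
\]

We have \(|\partial^l\Delta|\le C_lh^{\alpha-|l|}\). Repeated integration by parts in \(x^1\) shows that the two terms containing \(\vartheta\), integrated against \(\omega\), are \(O((b/h)^j)\) for every \(j\). This is smaller than every power of \(b\). So (3.12) gives (3.14) with \(c_3=1/4\).

Suppose next that \(\beta=1+\kappa/2<\alpha\). Since \(\rho_3<1/2\), we have \(\kappa<d/\alpha<d\). Write \(x=(x',x'')\), with \(x'\in\mathbb R^\kappa\). Let \(\Pi=\{x'=x_0'\}\) and

\[
v_0=c_2|x'-x_0'|^2+\pi b(2-\kappa)/4 .
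\]

If \(\kappa=0\), (3.14) is immediate from (3.12), so let \(\kappa\ge1\). The function \(\Delta\) does not depend on \(x'\) when \(|x'-x_0'|\le h/4\), and elsewhere \(|\nabla\Delta|\le Cc_0h\). For small \(c_0\) it follows that \(|\nabla_{x'}v|\ge c_2|x'-x_0'|\). Thus (2.3) holds.

Fix \(x''\). We compare the integrals in \(x'\) of \(\omega e^{iv/b}\) and of \(\omega e^{i\{v_0+\Delta(x_0',x'')\}/b}\). The integrands agree on \(|x'-x_0'|\le h/4\). On a dyadic shell \(|x'-x_0'|\asymp s\ge h/8\), both phases have gradient of order \(s\), and their derivatives of order \(l\ge2\) are \(O(s^{2-l})\). With a smooth partition of unity, integration by parts bounds the contribution of the shell by \(C_js^\kappa(b/s^2)^j\) for every \(j\). Since \(b/h^2\to0\), the two integrals differ by \(o(b^{\kappa/2})\).

The stationary phase formula for a quadratic phase [18, Chapter VIII] states that

\[
\int\omega(x',x'')\,e^{ic_2|x'-x_0'|^2/b}\,dx'=(\pi b/c_2)^{\kappa/2}e^{i\pi\kappa/4}\{\omega(x_0',x'')+O(b)\},
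\]

uniformly in \(x''\). Taking imaginary parts and integrating in \(x''\) gives (3.14) with \(c_3=\frac12(\pi/c_2)^{\kappa/2}\).

The three bounds together give \(\mathcal R_n\ge cr_n\). ∎

**Proof of Theorem 2.2.** The hypotheses give \(\rho_2>1/2\) and \(\rho_3>1/2\). Thus \(\Lambda\asymp n^{-\eta}\), \(\mathcal K\le C\), and part (ii) of Lemma 3.4 applies. In this proof \(c\) may depend on \(\eta\).

We first show that \(f_0\) exists. The function \(\xi\) is Lipschitz and \(\kappa\ge1\). So at almost every \(x\in\operatorname{supp}\omega\), \(\xi\) is differentiable and \(\partial_e\Psi(\xi(x),x)\ne0\) in some direction \(e\). From \(\Psi(\xi(x+te),x+te)=0\), (2.2), and (3.2), we get

\[
\Psi(\xi(x+te),x)=-t\,\partial_e\Psi(\xi(x),x)+o(t).
\]

By (2.1), \(\partial_e\xi(x)\ne0\), so the points \(\xi(x+te)\) cover a neighborhood of \(\xi(x)\). Hence \(\Psi(\cdot,x)\) is differentiable at \(\xi(x)\), with derivative \(f_0(x)=-\partial_e\Psi(\xi(x),x)/\partial_e\xi(x)\in[L^{-1},L]\).

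Let \(\chi_n=D^1(T_0+T_1)\), and put

\[
A_n(x,y')=-\frac1a\int_0^1w\Big(\frac{\psi(y,x)}a\Big)\{I(y'\le y)-p\}\,dy .
\]

The terms of \(\chi_n\) that involve both \(W'\) and \(K_{h_0}\) cancel. The term that involves \(W''\) is \(O(\Lambda)\) by (3.4). Consequently

\[
\chi_n(X,Y)=\int K_{h_\infty}(x-X)\,\omega(x)A_n(x,Y)\,dx+O(\Lambda).
\]

The function \(A_n\) is bounded, and its gradient in \(x\) is \(O(a^{-2})\). Since \(h_\infty/a^2\to0\), we have \(\chi_n=\omega(X)A_n(X,Y)+o(1)\) uniformly.

Substitute \(y=\xi(x)+at\) in \(A_n\). Then \(\psi(y,x)/a\to f_0(x)t\), and (3.4) permits dominated convergence. So \(\chi_n\) converges boundedly and almost surely to

\[
\chi(X,Y)=\frac{\omega(X)}{f_0(X)}\{p-I(Y\le\xi(X))\}.
\]

This limit has mean zero and variance \(\sigma_0^2\).

Apply (3.9) to \(T_0+T_1\) minus the linear functional defined by the fixed function \(\chi_n\). Its first derivative at \(P\) vanishes. Lemmas 3.2–3.4 then show that

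\[
\Big\|\tilde\theta-\theta-\Big\{\frac1{\bar n}\sum_{i\le N}\chi_n(Z_i)-P\chi_n\Big\}\Big\|_2=O(n^{-1/2-c}).
\]

Averaging over \(N\) as in (2.8) gives \(\chi_n(Z_i)\) the weight \(\Pr(i\le N\le n)/\bar n\). This weight is \(n^{-1}+O(n^{-4/3})\) for \(i\le n-2n^{2/3}\), and it is \(O(n^{-1})\) for the other \(i\). The weights sum to one, up to an error smaller than every power of \(n\). Therefore

\[
\hat\theta_n-\theta=\frac1n\sum_{i=1}^n\{\chi_n(Z_i)-P\chi_n\}+e_n,\qquad \|e_n\|_2=O(n^{-1/2-c}). \tag{3.15}
\]

Since \(\chi_n\to\chi\) in \(L^2(P)\), asymptotic normality follows.

For the last assertion, note that \(\sum_ln_l^{-c}<\infty\). Chebyshev's inequality and the Borel–Cantelli lemma give \(\sqrt{n_l}\,e_{n_l}\to0\) almost surely. The variables \(\chi_{n_l}-P\chi_{n_l}-\chi\) are centered and uniformly bounded, and their variances tend to zero. Also \(\log\log n_l\sim\frac12\log l\). By Bernstein's inequality and the Borel–Cantelli lemma, their sum over \(i\le n_l\) is \(o((n_l\log\log n_l)^{1/2})\) almost surely.

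Finally, \(n_{l+1}-n_l=O(n_l/\sqrt l)\). The maximal form of Hoeffding's inequality shows that the partial sums of the \(\chi(Z_i)\) oscillate by \(o((n_l\log\log n_l)^{1/2})\) between \(n_l\) and \(n_{l+1}\), almost surely. The conclusion now follows from (3.15) and the classical law of the iterated logarithm for the bounded variables \(\chi(Z_i)\). ∎
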